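# Robust Cooperative Multi-Agent Control Beyond the Linear-Quadratic Case: Sharp Horizon-Free Mean-Field Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a robustness guarantee computed for an infinite population holds for $N$ cooperative agents, each of which sees only its own state and the population average. Zaman, Laurière, Koppel and Başar (2024) treated linear-quadratic models and left the nonlinear case open. We allow Borel dynamics, costs and policies, and an adversary that chooses the joint law of all noises at a relative entropy price. We show that a policy with mean-field attenuation level $\gamma$ has an $N$-agent level $\gamma_N$ satisfying $\gamma_N^{-2}\ge\gamma^{-2}-O(\log N/N)$. This requires no continuity in the state or its average and no contraction, and the constant does not depend on the horizon. Under growth conditions and Lipschitz mean-field coupling we prove a converse with error $O(N^{-1/2})$, so the optimal levels converge uniformly in the horizon. Both rates are sharp. For the original, purely additive adversary, we prove horizon-free convergence for Lipschitz closed loops and show that convergence fails in general.

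## 1. Introduction

Mean-field models make cooperative Multi-Agent Reinforcement Learning (MARL) scalable: a policy is designed for one generic agent and then given to the whole population. The usual justification is that the finite system stays close to its limit. This needs regular dynamics and policies, and the error can be amplified at every step. In mean-field games, the required number of agents can be exponential in the horizon (Yardim et al., 2024).

Zaman et al. (2024) added an adversarial disturbance and asked for the *noise attenuation level* of a population with distributed information. In the Linear-Quadratic (LQ) case they showed that the solution of a zero-sum Mean-Field Type Game (MFTG) certifies the $N$-agent system, given a margin $CT/N$ over a horizon $T$. Their proof computes both costs explicitly, and they named the problem beyond LQ as future work. We show that robustness itself can replace both the explicit computation and the usual regularity. A finite population need not stay near the nominal mean-field trajectory. However, conditionally on the whole path of its averages, it *is* a mean-field system under a slightly more expensive disturbance, and a robust policy already guards against that disturbance.

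Section 2 formulates the nonlinear problem. Section 3 gives this representation (Theorem 1) and transfers attenuation levels from the MFTG to $N$ agents (Theorems 2 and 3). Section 4 proves the converse (Theorem 4). Together they give, for the optimal levels,
$$
-\frac{C\log N}{N}\ \le\ (\gamma_N^*)^{-2}-(\gamma^*)^{-2}\ \le\ \frac{C}{\sqrt N}\qquad\text{for every horizon }T .
$$
Section 5 shows that neither rate can be improved. It also shows that the MFTG with an additive adversary can be the wrong limit for nonlinear systems. All proofs are in the Supplementary Materials.

**Literature Review:** The game formulation of disturbance attenuation is classical (Başar and Bernhard, 2008), as is its relative entropy version (Petersen et al., 2000). Albi et al. (2024) bound the $H_\infty$ norm of a controlled interacting system independently of $N$. Laurière et al. (2025) prove convergence for nonlinear mean-field control with an uncertain common noise. They assume compact spaces, Lipschitz data and a small discount factor, and their rates deteriorate with the dimension. Wang (2026) obtains finite-population guarantees for robust stationary mean-field games under an additional stabilizing assumption. Delarue and Lavigne (2026) prove a maximum principle for entropy-penalized robust mean-field control.

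For a fixed horizon and a fixed regular policy, the entropy-penalized game is the limit predicted by large deviations (Dawson and Gärtner, 1987). Dupuis et al. (2019) prove a related limit for controlled finite-state systems. The closest idea to ours is in Selk and Yüksel (2024, Section 4.4), who view the finite system as an entropy perturbation of its mean-field limit. Their entropy term measures the distance from the limiting flow and must be controlled by a separate concentration argument. Our comparison flow is random, so no such estimate is needed.

Decomposing a measure by conditioning on a statistic that carries little information goes back to Csiszár (1984) and Austin (2019). Conditioning on a Gaussian observation is used by Eldan (2020) and El Alaoui and Montanari (2022). Here the exact average carries infinite information, and we handle it with the Brascamp–Lieb inequality. Our converse sacrifices a few agents to meet an aggregate constraint, in the spirit of Aubin and Ekeland (1976).

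## 2. Formulation

Agent $i\in[N]$ has state $x^i_t\in\mathbb R^m$ and action $u^i_t\in\mathbb R^p$. Starting from $x^i_0=0$, for $t\in\{0,\dots,T-1\}$,
$$
x^i_{t+1}=f_t(x^i_t,u^i_t,\bar x_t,\bar u_t)+w^i_t,\qquad u^i_t=\pi_t(a_i,x^i_{0:t},\bar x_{0:t}),\tag{1}
$$
where $\bar x_t$ and $\bar u_t$ are the averages of the states and actions. The types $a_i\in[n]$ split the agents into $n$ equal classes. Thus $n=1$ means a shared policy, and $n=N$ allows a different policy for each agent. Throughout, $N\ge2$ is a multiple of $n$, and no constant depends on $n$.

We write $D=mT$, $x^i=x^i_{1:T}\in\mathbb R^D$, and similarly for other paths. The *performance index* is
$$
J_N=\frac1N\sum_{i=1}^N\mathbb E\,\mathcal C^i,\qquad \mathcal C^i=\sum_{t=0}^Tc_t(x^i_t,u^i_t,\bar x_t),\qquad u^i_T:=0 .
$$
The following assumption is always in force.

**Assumption 1.** The maps $f_t,c_t,\pi_t$ are Borel. There are $q>0$ and $L\ge0$ such that $c_t(x,u,z)\ge q(|x|^2+|u|^2)$ and $f_t(x,u,z,v)$ is $L$-Lipschitz in the mean action $v$.

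Let $G$ denote the standard Gaussian law in the relevant dimension. It is the nominal law of the noise. The adversary may replace it by any law $Q$ of $(w^1,\dots,w^N)$ with finite relative entropy. The *noise index* and the *attenuation level* of $\pi$ are
$$
\varpi_N(Q)=\frac2N\mathrm{KL}(Q\,\|\,G)+D,\qquad \gamma_N(\pi)^2=\sup_Q\frac{J_N(\pi,Q)}{\varpi_N(Q)} .\tag{2}
$$
The term $D$ is the energy of the nominal noise. Levels may be infinite, and $\infty^{-2}=0$.

An *additive* disturbance has the form $w^i_t=d^i_t+\omega^i_t$ on a filtered probability space. Here $d_t=(d^i_t)_i$ is square integrable and $\mathcal F_t$-measurable, while $\omega_t\sim G$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. The corresponding index and level are
$$
\hat\varpi_N(d)=\frac1N\sum_i\mathbb E|d^i|^2+D,\qquad \hat\gamma_N(\pi)^2=\sup_d\frac{J_N(\pi,d)}{\hat\varpi_N(d)} .\tag{3}
$$
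The chain rule and convexity of relative entropy give $2\,\mathrm{KL}(\mathrm{Law}(w)\|G)\le\sum_i\mathbb E|d^i|^2$. Hence $\hat\gamma_N\le\gamma_N$.

For linear $f_t$ and quadratic $c_t$, (3) is the criterion of Zaman et al. (2024), with a centralized adversary. We have normalized the initial state to zero, and the noise covariance and disturbance gain to the identity. Their common noise $\bar\omega$ can be included in $d$, because their index charges it the same energy: $\mathbb E|d^i+\bar\omega|^2=\mathbb E|d^i|^2+\mathbb E|\bar\omega|^2$. Upper bounds on $\hat\gamma_N$ therefore also cover common noise.

## 3. Robust Mean-Field Control

The generic agent has a type $a$ uniform on $[n]$. It follows (1), with $\bar x_t=\mathbb Ex_t$ and $\bar u_t=\mathbb Eu_t$. A disturbance is a family $\nu=(\nu^a)_{a\in[n]}$, where $\nu^a$ is the law of $w\in\mathbb R^D$ given the type. The recursion determines the process uniquely. Let $J(\pi,\nu)$ be its expected total cost, set to $\infty$ if some state or action is not square integrable.

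**Definition (Mean-field attenuation level).** Put
$$
\varpi(\nu)=\frac2n\sum_a\mathrm{KL}(\nu^a\|G)+D,\qquad \gamma(\pi)^2=\sup_{\varpi(\nu)<\infty}\frac{J(\pi,\nu)}{\varpi(\nu)} .
$$
The level $\hat\gamma(\pi)$ is defined likewise from additive disturbances $w=d+\omega$, with $a$ being $\mathcal F_0$-measurable and $\hat\varpi(d)=\mathbb E|d|^2+D$.

Thus $\gamma(\pi)\le\gamma$ means that $\pi$ secures a nonpositive payoff in the zero-sum MFTG with payoff $J-\gamma^2\varpi$.

The two levels are close for a shared linear policy in an LQ model. In that case $J=\mathbb E|\Phi(w-\mathbb Ew)|^2+|\bar\Phi\,\mathbb Ew|^2$ for some matrices $\Phi,\bar\Phi$, and $\hat\gamma=\max(\|\Phi\|,\|\bar\Phi\|)$. Since $\varpi\ge(1-1/e)\mathbb E|w|^2$, we get $\hat\gamma\le\gamma\le1.26\,\hat\gamma$.

**The finite population as a disturbed mean-field system:** Set $\ell_N=0$ if $L=0$, and otherwise
$$
\ell_N=\frac pm\Big(1+\log\big(1+N^2L^2m/p\big)\Big).
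$$

**Theorem 1.** *Suppose that $\varpi_N(Q)$ and $J_N(\pi,Q)$ are finite, and let $S=\max\{1,J_N(\pi,Q)/(qD)\}$. There is a random mean-field disturbance $\nu_\Theta$ such that $\mathbb E\,J(\pi,\nu_\Theta)=J_N(\pi,Q)$ and*
$$
\Big(1-\frac1N\Big)\mathbb E\,\varpi(\nu_\Theta)\le\varpi_N(Q)+\frac DN(1+\log N+\ell_N)(1+\log S).\tag{4}
$$

The costs agree exactly. The whole effect of finite $N$ is an increase of the noise index, and this increase grows only linearly with the horizon. The main guarantee follows.

**Theorem 2.** *For every policy and every horizon,*
$$
\hat\gamma_N(\pi)^{-2}\ \ge\ \gamma_N(\pi)^{-2}\ \ge\ \gamma(\pi)^{-2}-\varepsilon_N,\qquad \varepsilon_N:=\frac{2+\log N+\ell_N}{qN}.
$$

If the dynamics do not involve the mean action, the loss is $(2+\log N)/(qN)$. It then depends on neither the horizon, the dimension, the dynamics nor the policy. In particular, switching policies and policies with memory are covered. Taking suprema over $T$ gives the same inequality for infinite-horizon attenuation levels.

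**The additive game:** For regular closed loops, the adversary of Zaman et al. (2024) can be kept on both sides. We use the notation $\langle\zeta\rangle=\sqrt m+|\zeta|$ for a vector or tuple $\zeta$.

**Theorem 3.** *Let $\pi$ be memoryless, that is, $u_t=\pi_t(a,x_t,\bar x_t)$. Suppose that $f_t$ and $\pi_t(a,\cdot)$ are $\kappa$-Lipschitz and that $|c_t(\zeta)-c_t(\zeta')|\le\kappa|\zeta-\zeta'|\langle\zeta,\zeta'\rangle$. Then*
$$
\big|\hat\gamma_N(\pi)^{-2}-\hat\gamma(\pi)^{-2}\big|\le C\sqrt{\frac{\log N}{N}},
$$
*where $C$ depends only on $\kappa$, $q$ and $p/m$.*

The constant $\kappa$ need not be small. Errors do not accumulate because the adversary in one system can cancel, at each step, the discrepancy left by the previous step.

## 4. Finite-Agent Training for Robust Mean-Field Control

Theorem 2 leaves two questions. The MFTG could be too conservative, since finitely many agents might benefit from signaling through their average. Also, learning algorithms, including that of Zaman et al. (2024), use a finite simulator, and a learned policy might exploit its particular size. We rule out both effects.

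**Assumption 2.** For some $\kappa$ and all arguments,
$$
|f_t(x,u,z,v)|\le\kappa\langle x,u,z,v\rangle,\qquad |f_t(x,u,z,v)-f_t(x,u,z',v')|\le\kappa(|z-z'|+|v-v'|),
$$
$$
c_t(x,u,z)\le\kappa\langle x,u,z\rangle^2,\qquad |c_t(x,u,z)-c_t(x,u,z')|\le\kappa|z-z'|\langle x,u,z,z'\rangle .
$$

No continuity in the agent's own state or action is required. Let $\Pi_\kappa$ consist of all Borel policies with $|\pi_t(a,x_{0:t},z_{0:t})|\le\kappa\langle x_t,\lfloor z_t\rfloor\rangle$, where the floor is taken coordinatewise. This is a linear growth condition, written so that it is preserved by the following operation.

**Rounding the shared average:** For $s\in[0,1/N)^D$, let $\pi^s$ apply $\pi$ with the observed averages $z_t$ replaced by
$$
\hat z_0=0,\qquad \hat z_t=\lfloor Nz_t\rfloor/N+s_t\quad(1\le t\le T).\tag{5}
$$
Since $\lfloor\hat z_t\rfloor=\lfloor z_t\rfloor$, rounding maps $\Pi_\kappa$ into itself.

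**Theorem 4.** *Under Assumption 2, for every $\pi\in\Pi_\kappa$ there is $s\in[0,1/N)^D$ such that*
$$
\gamma(\pi^s)^{-2}\ge\gamma_N(\pi)^{-2}-\frac C{\sqrt N},
$$
*where $C$ depends only on $\kappa$ and $q$.*

In the proof, the adversary uses $\lceil\sqrt N\rceil$ agents to hold the average on a prescribed path. This closes the signaling channel, and the other agents behave as independent mean-field agents. Combining Theorems 2 and 4 gives the following.

**Corollary 5.** *Let Assumption 2 hold. Let $\gamma_N^*$ and $\gamma^*$ be the infima of $\gamma_N(\pi)$ and $\gamma(\pi)$ over a subclass of $\Pi_\kappa$ that is closed under rounding. Then, for every horizon,*
$$
-\varepsilon_N\le(\gamma_N^*)^{-2}-(\gamma^*)^{-2}\le C/\sqrt N .\tag{6}
$$
*Moreover, let $\pi\in\Pi_\kappa$ be evaluated on $M$ agents. Some rounding $\pi^s$ at resolution $1/M$ satisfies, for all $N$ simultaneously,*
$$
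\gamma_N(\pi^s)^{-2}\ge\gamma_M(\pi)^{-2}-C/\sqrt M-\varepsilon_N .
$$

Admissible subclasses include $\Pi_\kappa$ itself, its memoryless policies, and its policies with values in a given action set. The last inequality says that $O(\epsilon^{-2})$ simulated agents suffice for accuracy $\epsilon$ in $\gamma^{-2}$, whatever the horizon and the dimension.

## 5. Analysis of Examples

The following examples have $n=1$ and action set $\{0\}$. Their attenuation levels are therefore also optimal levels.

**Theorem 6.**

1. *There is a scalar LQ model in which $\gamma_N^{-2}\le\gamma^{-2}-\dfrac{\log N}{eN}$ for all $N$ and $T$.*
2. *For each $N$ there is a model satisfying Assumptions 1 and 2, with $q=1$, $L=0$ and $\kappa=5$, in which $\gamma_N^{-2}\ge\gamma^{-2}+\dfrac1{720\sqrt N}$.*
3. *There is a scalar model with $T=2$, satisfying Assumption 1, in which $\hat\gamma^2\le54$ while $\hat\gamma_N^2\ge100$ for every $N$.*

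Parts 1 and 2 show that both rates in (6) are optimal over the class of models considered. The dimension in part 2 grows with $N$.

Part 3 explains the use of relative entropy. A large push on one agent, followed by nonlinear amplification, turns that agent's private noise into a common noise for the population. An additive mean-field adversary cannot reproduce this, so its certificate is false for every finite population. By Theorem 2, the entropy adversary does account for it.

## 6. Conclusion

The entropy-penalized MFTG determines the attenuation level of a large nonlinear population with distributed information. The errors are of sharp order and do not depend on the horizon. The additive MFTG does the same for Lipschitz closed loops, but not in general. We have not addressed how to solve the nonlinear MFTG efficiently. We also do not know the best rate in Theorem 3, or whether Theorem 4 can be improved in a fixed dimension.

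# Supplementary Materials

## Preliminaries

We write $h$ for differential entropy, $I$ for mutual information, and $\alpha=1-1/N$.

**(P1) Shears.** For Borel maps $F_t$, the map $x\mapsto w$ given by $w_t=x_{t+1}-F_t(x_{1:t})$ is a bijection of $\mathbb R^k$. By Fubini's theorem it preserves Lebesgue measure. Thus $h(w)=h(x)$ and
$$
2\,\mathrm{KL}(\mathrm{Law}(w)\|G)=\mathbb E|w|^2+k\log2\pi-2h(x).
$$
If the left side is finite, so are $\mathbb E|w|^2$ and $h(x)$.

**(P2) Gaussian bounds.** For a square integrable $U\in\mathbb R^k$, we have $2h(U)\le k\log(2\pi e\,\mathbb E|U|^2/k)$. If $Y=U+\sigma\xi$ with $\xi\sim G$ independent, then
$$
2I(U;Y)\le k\log\Big(1+\frac{\mathbb E|U|^2}{k\sigma^2}\Big).
$$
If $Y$ is a function of $\Theta$, then $\mathbb E|U-\mathbb E[U|\Theta]|^2\le k\sigma^2$.

**(P3) Variational formula.** For Borel $F\ge0$, the supremum of $\mathbb E_QF-\mathrm{KL}(Q\|G)$ over laws of finite relative entropy is $\log\mathbb E_Ge^F$. Hence, for $g>0$,
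$$
\gamma_N(\pi)^2\le g\iff \mathbb E_G\exp\Big(\frac1{2g}\sum_i\mathcal C^i\Big)\le e^{ND/2}.
$$

**(P4) Geometric Brascamp–Lieb inequality** (Barthe, 1998; entropy form by the duality of Carlen and Cordero-Erausquin, 2009). Let $P_i$ be orthogonal projections of a Euclidean space, with $\sum_i\lambda_iP_i=\mathrm{Id}$ and $\lambda_i>0$. If $V$ has finite entropy and finite second moment, then $h(V)\le\sum_i\lambda_ih(P_iV)$. Each $h(P_iV)$ is computed in the range of $P_i$.

**(P5) A reduction.** Under the nominal noise, each of the states at times $1,\dots,T$ has second moment at least $m$. So all four squared attenuation levels are at least $q$. When bounding a ratio $\varpi/J$ from below by an inverse squared level, we may therefore assume $D\le\varpi\le J/q$.

## Proof of Theorem 1

We construct the disturbance by conditioning and then bound its entropy.

**Construction.** If $L>0$, let $Y=\bar u+\xi/(NL)$, where $\xi\sim G$ in $\mathbb R^{pT}$ is independent of the system. If $L=0$, let $Y=0$. Put
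$$
\Theta=(\bar x,Y),\qquad v=\mathbb E[\bar u\,|\,\Theta],\qquad \tilde w^i_t=x^i_{t+1}-f_t(x^i_t,u^i_t,\bar x_t,v_t).
$$
Let $\iota$ be an independent uniform index in $[N]$. Define $\nu^a_\theta$ as the law of $\tilde w^\iota$ given $\Theta=\theta$ and $a_\iota=a$.

Given $\Theta$, the paths $\bar x$ and $v$ are deterministic, the type $a_\iota$ is uniform, and
$$
\mathbb E[x^\iota_t|\Theta]=\bar x_t,\qquad \mathbb E[u^\iota_t|\Theta]=v_t .
$$
So $(x^\iota,u^\iota)$ conditionally solves the mean-field recursion with disturbance $\nu_\Theta$. By uniqueness, $J(\pi,\nu_\Theta)=\mathbb E[\mathcal C^\iota|\Theta]$, whose expectation is $J_N$.

By Assumption 1, $\mathbb E|\bar x|^2+\mathbb E|\bar u|^2\le SD$. Let $\beta=1$ if $L>0$ and $\beta=0$ otherwise. Then (P2) gives
$$
\mathbb E|\tilde w^i-w^i|^2\le\frac{\beta pT}{N^2},\qquad 2I(\bar u;Y)\le pT\log\Big(1+\frac{N^2L^2Sm}p\Big).\tag{7}
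$$

**Entropy of the states.** Let $X=(x^1,\dots,x^N)$ and $V=(x^i-\bar x)_i$. The vector $V$ lies in $H=\{y\in(\mathbb R^D)^N:\sum_iy^i=0\}$, and $X\mapsto(\sqrt N\bar x,V)$ is an isometry. Since $I(V;Y|\bar x)\le I(X;Y)=I(\bar u;Y)$,
$$
h(X)=h(\sqrt N\bar x)+h(V|\bar x)\le\frac D2\log(2\pi eNS)+I(\bar u;Y)+h(V|\Theta).\tag{8}
$$
All these entropies are finite. Indeed, $h(X)$ is finite by (P1), and second moments bound the others from above.

Consider the unit vectors $b_i=\alpha^{-1/2}(e_i-\mathbf 1/N)$ in $\mathbb R^N$. The matrix $\alpha\sum_ib_ib_i^\top$ is the orthogonal projection onto $\mathbf 1^\perp$. Hence the projections $P_i$ of $H$ onto $b_i\otimes\mathbb R^D$ satisfy $\alpha\sum_iP_i=\mathrm{Id}$. The coordinate vector of $P_iV$ is $\alpha^{-1/2}(x^i-\bar x)$. Applying (P4) conditionally on $\Theta$ gives
$$
h(V|\Theta)\le\alpha\sum_ih(x^i|\Theta)+\frac{(N-1)D}2\log\frac1\alpha\le\alpha\sum_ih(x^i|\Theta)+\frac D2 .\tag{9}
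$$
With the second moment bounds, this also shows that each $h(x^i|\Theta)$ is finite.

**Entropy of the disturbance.** Let $K=\mathrm{KL}(Q\|G)$ and $\tilde K=\sum_i\mathbb E\,\mathrm{KL}(\mathrm{Law}(\tilde w^i|\Theta)\|G)$. Given $\Theta$, the action $u^i_t$ is a function of $x^i_{0:t}$ alone. This is where the information structure is used. So $x^i\mapsto\tilde w^i$ is conditionally a shear, and $X\mapsto w$ is a shear as well. By (P1),
$$
2\alpha\tilde K-2K=\sum_i\mathbb E\big(\alpha|\tilde w^i|^2-|w^i|^2\big)-D\log2\pi+2\Big(h(X)-\alpha\sum_ih(x^i|\Theta)\Big).
$$
The inequality $\alpha|y+y'|^2\le|y|^2+(N-1)|y'|^2$ and (7) bound the first sum by $\beta pT$. Using (7)–(9),
$$
2\alpha\tilde K-2K\le D\log(e^2NS)+\beta pT+2I(\bar u;Y)\le D+D(1+\log N+\ell_N)(1+\log S).
$$
The last step uses $\ell_N\ge\beta p/m$. Finally, convexity of relative entropy gives $\mathbb E\varpi(\nu_\Theta)\le2\tilde K/N+D$. Multiplying by $\alpha$ and using $\alpha D=D-D/N$ proves (4). $\square$

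## Proof of Theorem 2

The first inequality was noted in Section 2. For the second, assume $\gamma=\gamma(\pi)<\infty$ and fix $Q$ with finite noise index.

We may assume $J_N<\infty$. Otherwise, condition $Q$ on $\{\sum_i\mathcal C^i\le r\}$ and let $r\to\infty$. The costs converge by monotone convergence. The relative entropies converge because $\log(dQ/dG)$ is $Q$-integrable.

By (P5) we may also assume $J_N=qDS$ with $S\ge1$. Theorem 1 gives $J_N\le\gamma^2\mathbb E\varpi(\nu_\Theta)$. Dividing (4) by $J_N$ therefore yields
$$
\alpha\gamma^{-2}\le\frac{\varpi_N}{J_N}+\frac{1+\log N+\ell_N}{qN}\cdot\frac{1+\log S}S .
$$
Now use $1+\log S\le S$ and $\gamma^{-2}/N\le1/(qN)$, and take the infimum over $Q$. $\square$

## Proof of Theorem 3

Let $\eta=\sqrt{\log N/N}$, and write $\|y\|^2=N^{-1}\sum_i\mathbb E|y^i|^2$ for a family of paths. Implied constants depend only on $\kappa,q,p/m$.

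In each direction we start from an additive disturbance $d$ with cost $J$. This cost is finite by the Lipschitz assumptions. By (P5) we may assume $\|d\|^2+D\le J/q$.

It suffices to construct a disturbance for the other system, possibly depending on a random parameter, such that the states, actions, averages and disturbances change by $O(\eta\sqrt J)$ in norm. By Cauchy–Schwarz, the expected cost and noise index then change by $O(\eta J)$. Since inverse squared levels are at most $1/q$, the original ratio of noise index to cost is then at least the other system's inverse squared level minus $O(\eta)$.

**From the mean field to $N$ agents.** Take independent copies $(x^i,u^i,d^i,\omega^i)$ of the generic agent, conditioned on the types $a_i$. Let $z,v$ be the mean-field averages, and let $\bar x$ be the empirical average of the states. Put $\tilde u^i_t=\pi_t(a_i,x^i_t,\bar x_t)$, with empirical average $\tilde v_t$, and
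$$
\tilde d^i_t=d^i_t+f_t(x^i_t,u^i_t,z_t,v_t)-f_t(x^i_t,\tilde u^i_t,\bar x_t,\tilde v_t).
$$
This disturbance is adapted to the joint filtration, and $(x^i,\tilde u^i)_i$ solves (1) with it. By independence, $\|\bar x-z\|^2$ and $\|N^{-1}\sum_iu^i-v\|^2$ are at most $J/(qN)$. The Lipschitz conditions bound all the other changes by $O(\sqrt{J/N})$.

**From $N$ agents to the mean field.** Let $\Theta=(\bar x,\bar u)+\xi/\sqrt N$ with $\xi\sim G$ independent, and let $R_t=(d_{0:t},\omega_{0:t-1})$. Since $\omega_t\sim G$ is independent of $R_t$, the chain rule and (P2) give
$$
\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\omega_t|R_t,\Theta)\,\|\,G\big)=\sum_tI(\omega_t;\Theta|R_t)\le I((\bar x,\bar u);\Theta)\le\frac{(m+p)T}2\log N+\frac J{2q}.
$$
Talagrand's (1996) inequality states that $W_2(\mu,G)^2\le2\,\mathrm{KL}(\mu\|G)$. Optimal couplings can be selected measurably (Villani, 2009, Corollary 5.22). We can thus construct $\tilde\omega_t$ from $(R_t,\Theta,\omega_t)$ and fresh independent randomness, so that $\tilde\omega_t\sim G$ given $(R_t,\Theta)$ and
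$$
\|\tilde\omega-\omega\|^2=O(\eta^2J).
$$
The variables $\tilde\omega_{0:t-1}$ depend only on $(R_t,\Theta)$ and the earlier auxiliary randomness. Hence $\tilde\omega_t$ is independent of $(R_t,\Theta,\tilde\omega_{0:t-1})$.

Let $\iota$ be an independent uniform index. Put $\tilde x^i_0=0$ and
$$
\tilde x^i_{t+1}=x^i_{t+1}+\tilde\omega^i_t-\omega^i_t,\qquad z_t=\mathbb E[\tilde x^\iota_t|\Theta],\qquad \tilde u^i_t=\pi_t(a_i,\tilde x^i_t,z_t),\qquad v_t=\mathbb E[\tilde u^\iota_t|\Theta],
$$
$$
\tilde d^i_t=d^i_t+f_t(x^i_t,u^i_t,\bar x_t,\bar u_t)-f_t(\tilde x^i_t,\tilde u^i_t,z_t,v_t).
$$
Then $\tilde x^i_{t+1}=f_t(\tilde x^i_t,\tilde u^i_t,z_t,v_t)+\tilde d^i_t+\tilde\omega^i_t$. Given $\Theta$, agent $\iota$ is therefore a generic agent under an additive disturbance, for the filtration $\sigma(\iota,R_t,\tilde\omega_{0:t-1})$.

We have $\|\tilde x-x\|=O(\eta\sqrt J)$. By (P2) and Jensen's inequality,
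$$
\|z-\bar x\|\le\|\tilde x-x\|+\sqrt{D/N},\qquad \|v-\bar u\|\le\|\tilde u-u\|+\sqrt{pT/N}.
$$
The Lipschitz conditions now bound $\|\tilde u-u\|$, then $\|v-\bar u\|$, then $\|\tilde d-d\|$, by $O(\eta\sqrt J)$. $\square$

## Proof of Theorem 4

We first choose $s$ so that the $N$-agent guarantee holds separately on every rounded path of averages. We then test this guarantee against an arbitrary mean-field disturbance. Assume $g:=\gamma_N(\pi)^2<\infty$, and recall that $g\ge q$. Implied constants depend only on $\kappa$ and $q$.

**Choice of $s$.** Under $\pi$, a configuration $X\in(\mathbb R^D)^N$ determines all actions, costs and noises through (1). Put
$$
\Lambda(X)=\sum_i\Big(\frac{\mathcal C^i}{2g}-\frac{|w^i|^2}2-\frac D2\log2\pi\Big).
$$
By (P1) and (P3), $\int e^\Lambda dX\le e^{ND/2}$.

Let $\Psi(z)$ be the integral of $e^\Lambda$ over $\{\bar x=z\}$, with respect to Lebesgue measure on any $N-1$ of the paths. The choice of the omitted path does not matter. Changing variables gives
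$$
\int e^\Lambda dX=N^D\int\Psi(z)\,dz=N^D\int_{[0,1/N)^D}\sum_{j\in\mathbb Z^D}\Psi(j/N+s)\,ds .
$$
The last expression is an average over $s$. So we can fix $s$ with
$$
\log\Psi(j/N+s)\le ND/2\qquad\text{for every }j\in\mathbb Z^D.\tag{10}
$$

**A test configuration.** Let $\nu$ have finite index $\varpi$, and put $J=J(\pi^s,\nu)$. The growth conditions make $J$ finite, and by (P5) we may assume $D\le J/q$. Let $z,v$ be the mean-field averages, and let $\hat z$ be given by (5). Then $|z|^2+|v|^2\le J/q$ and $|\hat z-z|^2\le D/N^2$.

Let $y^1,\dots,y^N$ be independent mean-field state paths of types $a_1,\dots,a_N$. Denote their actions by $\tilde u^i$, their noises by $\tilde w^i$, and their expected costs by $J^i$. Thus $\sum_iJ^i=NJ$. The growth of $f$ gives $\sum_i\mathbb E|\tilde w^i|^2=O(NJ)$.

Let $k=\lceil\sqrt N\rceil$, and let $B$ consist of $k$ indices with the smallest $J^i$. Then $\sum_{i\in B}J^i\le kJ$. Put
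$$
\Delta=N\hat z-\sum_{i\notin B}y^i=N(\hat z-z)+\sum_{i\in B}\mathbb Ey^i-\sum_{i\notin B}(y^i-\mathbb Ey^i).
$$
By Cauchy–Schwarz and independence,
$$
\mathbb E|\Delta|^2\le3\big(D+k^2J/q+NJ/q\big)=O(NJ).
$$
Fix $i_0\in B$. Take independent $\xi^i\sim G$ for $i\in B\setminus\{i_0\}$, and let $\xi^{i_0}$ be minus their sum. Define
$$
x^i=y^i\quad(i\notin B),\qquad x^i=\Delta/k+\xi^i\quad(i\in B).
$$
This configuration has average exactly $\hat z$. The joint entropy of the paths other than $x^{i_0}$ is
$$
h_0=\sum_{i\notin B}h(y^i)+\frac{(k-1)D}2\log(2\pi e).
$$

**Its noises and costs.** We have $\sum_{i\in B}\mathbb E|x^i|^2=\mathbb E|\Delta|^2/k+2(k-1)D=O(\sqrt NJ)$. Since $\pi\in\Pi_\kappa$, the same bound holds for $\sum_{i\in B}\mathbb E|u^i|^2$.

For $i\notin B$ we have $u^i=\tilde u^i$ exactly, because $\pi$ receives the inputs $(y^i,\hat z)$ in both systems. Therefore
$$
N(\bar u-v)=\sum_{i\notin B}(\tilde u^i-\mathbb E\tilde u^i)+\sum_{i\in B}(u^i-\mathbb E\tilde u^i),
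$$
and $\mathbb E|\bar u-v|^2=O(J/N)$.

The growth of $f$ now gives $\sum_{i\in B}\mathbb E|w^i|^2=O(\sqrt NJ)$. Its Lipschitz property gives $\mathbb E|w^i-\tilde w^i|^2=O(J/N)$ for each $i\notin B$. By Cauchy–Schwarz,
$$
\sum_i\mathbb E|w^i|^2\le\sum_{i\notin B}\mathbb E|\tilde w^i|^2+O(\sqrt NJ).\tag{11}
$$
Replacing $z$ by $\hat z$ changes the total expected cost outside $B$ by $O(N|\hat z-z|\sqrt J)=O(J)$. The costs in $B$ are nonnegative. Hence
$$
\sum_i\mathbb E\,\mathcal C^i\ge(N-k)J-O(J).\tag{12}
$$

**Conclusion.** Jensen's inequality gives $\log\Psi(\hat z)\ge\mathbb E\Lambda(X)+h_0$. By (10)–(12) and (P1),
$$
\frac{ND}2\ge\frac{NJ}{2g}-\sum_{i\notin B}\mathrm{KL}(\nu^{a_i}\|G)-O(\sqrt NJ)\ge\frac{NJ}{2g}-\frac{N(\varpi-D)}2-O(\sqrt NJ).
$$
Thus $\varpi/J\ge1/g-O(N^{-1/2})$. The shift $s$ does not depend on $\nu$, so we may take the infimum over $\nu$. $\square$

## Proof of Theorem 6

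**Part 1.** Let $m=1$, $f_t=0$ and $c_t=z^2+b(x-z)^2$, with $b=1-1/e$. Then $c_t\ge x^2/3$.

Suppose that the mean-field states have means $z_t$ and variances $\sigma_t^2$. By (P1), (P2), subadditivity of entropy and $\log y\le y/e$,
$$
\varpi\ge\sum_{t=1}^T(z_t^2+\sigma_t^2-\log\sigma_t^2)\ge\sum_{t=1}^T(z_t^2+b\sigma_t^2)=J .
$$
So $\gamma^{-2}\ge1$.

For $N$ agents, take centered Gaussian noise, independent over time, with variance $N$ in the direction of $\mathbf 1$ and variance $e$ in every orthogonal direction. Then
$$
J_N/T=1+(e-1)\alpha\le e,\qquad \varpi_N/T=1+(e-1)\alpha-\frac{\log N}N .
$$
Hence $\gamma_N^{-2}\le1-\log N/(eN)$.

**Part 2.** Let $T=1$, $f_0=0$ and $m=r+1$, with orthonormal basis $e_0,\dots,e_r$. For $R\ge3$, let $A$ be the union of the unit balls centered at $R(e_0+e_j)$, $1\le j\le r$. Put $c_0=|x|^2$ and
$$
c_1(x,z)=|x|^2+4R\,\big(R-|z-Re_0|\big)_+\mathbf 1_A(x).
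$$
Since $|x|\ge R$ on $A$, the assumptions hold with the stated constants.

The uniform law on $A$ has mean at distance $R/\sqrt r$ from $Re_0$. As $R\to\infty$, its cost is $R^2(6-4/\sqrt r)+O(1)$ and its noise index is $2R^2+O(1)$. Fix $r>160^2N$. For all large $R$,
$$
\gamma^2\ge g':=3-\frac1{80\sqrt N}.
$$

Now consider any configuration of $N$ agents. Let $k$ of them lie outside $A$, with sum of states $F$ and sum of squared norms $E$. Let the other $l=N-k$ agents lie in the balls with indices $j(i)$, and put $y=\sum e_{j(i)}-ke_0$. Then
$$
|N(\bar x-Re_0)-Ry-F|\le N,\qquad |y|^2\ge l+k^2\ge\max(N,k^2).
$$
If $|F|\ge R|y|/2$, then $k\ge1$ and $E\ge|F|^2/k\ge R^2\sqrt N/4\ge lR^2/(4\sqrt N)$. Otherwise, $|\bar x-Re_0|\ge R/(2\sqrt N)-1$. On $A$ we have $\big||x|^2-2R^2\big|\le4R$. So in both cases, for $R$ large enough in terms of $N$,
$$
\sum_ic_1(x^i,\bar x)\le\frac32E+lR^2\Big(6-\frac1{8\sqrt N}\Big)+8lR\le\frac32E+\Big(3-\frac1{20\sqrt N}\Big)\sum_{x^i\in A}|x^i|^2 .
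$$
With $g=3-1/(40\sqrt N)$, independence under $G$ gives
$$
\mathbb E_G\exp\Big(\frac1{2g}\sum_i\mathcal C^i\Big)\le\Big[\Big(1-\frac3{2g}\Big)^{-m/2}+\int_Ae^{-|x|^2/(80g\sqrt N)}dx\Big]^N .
$$
The first term in the bracket is less than $e^{m/2}$, and the second tends to zero as $R\to\infty$. By (P3), $\gamma_N^2\le g$ for large $R$. Finally, $1/g-1/g'\ge1/(720\sqrt N)$.

**Part 3.** Let $\chi(x)=(-1)^{\lfloor x/\delta\rfloor}$, $f_0=0$ and $f_1(x)=10|x|\chi(x)$. Put
$$
c_0=c_1=\frac{x^2}{100},\qquad c_2=\frac{x^2}{100}+x^2\,\mathbf 1\{xz>0\}.
$$
For $d\in\mathbb R$, let $\psi(x)=x^2\varphi(x-d)$, where $\varphi$ is the standard Gaussian density. Since $\chi(x+\delta)=-\chi(x)$,
$$
\Big|\int\chi\psi\Big|\le\frac12\int|\psi(x)-\psi(x+\delta)|\,dx\le\frac\delta2\int|\psi'|\le C\delta(1+d^2),
$$
with $C$ absolute. Fix $\delta$ with $C\delta\le0.02$. Conditioning on $d_0$ shows that every additive mean-field disturbance satisfies $\mathbb E[x_1^2\mathbf 1\{\chi(x_1)=\pm1\}]\le0.51\,\mathbb Ew_0^2$, for either sign.

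The mean $\bar x_2$ is deterministic, and $\hat\varpi=\mathbb Ew_0^2+\mathbb Ew_1^2$. Therefore
$$
\mathbb E\big[x_2^2\mathbf 1\{x_2\bar x_2>0\}\big]\le\max_\pm\mathbb E(\pm x_2)_+^2\le\Big(\sqrt{51\,\mathbb Ew_0^2}+\sqrt{\mathbb Ew_1^2}\Big)^2\le52\,\hat\varpi .
$$
Also $\mathbb E(x_1^2+x_2^2)\le102\,\hat\varpi$. Hence $\hat\gamma^2\le54$.

For $N$ agents, take $d^1_0=R$ and all other disturbances zero, so that $\hat\varpi_N=R^2/N+2$. As $R\to\infty$, we have $|x^1_2|/R\to10$ almost surely, while the other agents' states do not depend on $R$. So $x^1_2\bar x_2>0$ eventually, almost surely. Fatou's lemma gives $\liminf_{R\to\infty}J_N/\hat\varpi_N\ge100$. $\square$
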